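# A Simpler Asymptotic Approximation Scheme for Bin Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bin covering, items with sizes in $(0,1)$ are to be divided into as many groups of total size at least 1 as possible. Csirik, Johnson, and Kenyon proved that the offline problem has a polynomial-time asymptotic approximation scheme. We give a short, self-contained proof of their theorem. The algorithm cuts the sorted list into a constant number of piles and uses a longest-path computation to find the best way of filling bins from the tops of the piles. It rounds no sizes, relaxes no constraints, and solves no linear program. For each fixed $\epsilon$ with $1/\epsilon$ a positive integer, it runs in polynomial time and fills at least $(1-2\epsilon)OPT-2$ bins.

## 1 Introduction

An instance of *bin covering* is a list $L=(a_1,\ldots,a_n)$ of items with rational sizes $s(a_i)\in(0,1)$. The *level* of a bin is the total size of the items placed in it, and the bin is *full* if its level is at least 1. The goal is to distribute the items so that as many bins as possible are full. One may think of a grocer dividing fruit among bags, each of which must reach an advertised weight.

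Since the problem is NP-hard, one looks for approximation algorithms. Write $A(L)$ for the number of full bins produced by an algorithm $A$, $OPT(L)$ for the largest number possible, and $s(X)$ for the total size of a set $X$ of items. We use the standard measure of performance.

Asymptotic Worst-Case Ratio:

$$R^A_\infty=\liminf_{m\to\infty}\ \min\left\{\frac{A(L)}{m}: OPT(L)=m\right\}$$

A *polynomial-time asymptotic approximation scheme* (PTAAS) supplies, for each fixed $\eta>0$, a polynomial-time algorithm $A$ with $R^A_\infty>1-\eta$.

Assmann, Johnson, Kleitman, and Leung [1] achieved the ratio $3/4$. The corresponding scheme for bin packing had already been found by Fernandez de la Vega and Lueker [4], but it sets the small items aside until the end. This does not work for covering, where a bin that lacks one tiny item counts for nothing. Csirik, Johnson, and Kenyon overcame the difficulty in the main worst-case result of [3].

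**THEOREM 1.1** ([3]). *Bin covering has a PTAAS.*

Their proof divides the items into large, medium, and small ones, and replaces the small ones by a divisible fluid. It rounds the large sizes, solves a configuration linear program, and rounds a basic optimal solution. It then uses the medium items to pay for turning the fluid back into items. Instances of small total size are handled by a separate exhaustive search.

The later schemes that we know of also depend on linear programming. Jansen and Solis-Oba [7] obtained a fully polynomial scheme by solving the linear program approximately. Hellwig and Souza [5] and Levin [8] extended these methods to more general problems. The recent scheme of Zhang and Zhao [9], for bins with individual demands and profits, combines linear programs with a knapsack separation oracle and a bipartite matching.

In Section 2 we prove Theorem 1.1 directly. The key idea is to restrict the *order* in which items are used and to leave their sizes alone. If items can be taken only from the top of a pile, then one counter describes what is left of that pile, however many different sizes it contains. With a constant number of piles, the best packing of this kind can therefore be computed exactly, small items included. Two short observations show that this packing is nearly optimal.

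Several ingredients come from earlier work. Replacing each item by one from the preceding group is the linear grouping argument of [4]. From [3] we take the ideas of defining large items by rank, breaking up the bins that hold the most of them, and completing bins greedily. Dynamic programming over vectors of item counts is standard (see [6]), and tiny jobs are handed out in sorted order in the scheduling scheme of Christodoulou and Kovács [2]. Our contribution is to show that a near-optimal covering can use every pile in order, which makes the relaxation and the steps surrounding it unnecessary. The proof assumes no result from these papers.

## 2 An Approximation Scheme Based on Piles

Suppose the items are stacked in piles. A *deal* fills bins one after another, always taking the next item from the top of some pile. Items may be left over at the end. Our algorithm puts the largest items into piles of a common height $k$, puts all the remaining items into one more pile, and finds the best deal. It tries every height, since the right one depends on $OPT(L)$.

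### 2.1 The algorithm

Let $1/\epsilon$ be a positive integer and let $d=1/\epsilon^2$. Algorithm $A_\epsilon$ performs the following two steps for each $k=1,\ldots,n$ and returns the best packing found.

1. **Forming the piles.** If there are fewer than $dk$ items, add dummy items of size 0 until there are $dk$. (They are omitted from the output.) Sort the items by nonincreasing size. Let pile $P_1$ consist of the first $k$ items, $P_2$ of the next $k$, and so on up to $P_d$. These $dk$ items are *large*. The remaining items, if any, are *small* and form pile $P_{d+1}$. Each pile is stacked in list order.

2. **Finding the best deal.** A *state* is an integer vector $v=(v_1,\ldots,v_{d+1})$ with $0\le v_i\le |P_i|$. Let $T(v)$ consist of the top $v_i$ items of $P_i$, for all $i$. Draw an arc from state $u$ to state $v$ whenever
$$T(u)\subseteq T(v)\qquad\text{and}\qquad s(T(v))-s(T(u))\ge 1.$$
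Find a longest path starting at the zero state. For each arc $(u,v)$ on it, fill a bin with $T(v)\setminus T(u)$.

The bins produced in Step 2 are full and use disjoint sets of items. Conversely, any deal that fills $r$ bins gives a path with $r$ arcs: after each bin, record how many items have left each pile. So Step 2 fills as many bins as any deal from these piles.

### 2.2 The analysis

**THEOREM 2.1.** *For each fixed $\epsilon$ with $1/\epsilon$ a positive integer, $A_\epsilon$ runs in polynomial time, and for every list $L$,*
$$A_\epsilon(L)\ \ge\ (1-2\epsilon)\,OPT(L)-2.$$

**Running time.** No pile has more than $n$ items, so for each $k$ there are at most $(n+1)^{d+1}$ states. The graph is acyclic because $s(T(v))$ increases along every arc. A longest path can thus be found in time quadratic in the number of states. For fixed $\epsilon$, the whole algorithm takes $O(n^{2d+3})$ operations, on numbers that are counters or sums of item sizes.

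**Correctness.** Let $m=OPT(L)$. We may assume $m\ge1$. Consider the piles for $k=\lceil\epsilon m\rceil$, a value that is tried since $1\le k\le m\le n$. Let $\delta$ be the size of the smallest large item. Then large items have size at least $\delta$ and small items have size at most $\delta$.

**OBSERVATION 2.2.** *There are disjoint sets of items $B_1,\ldots,B_r$, with $r\ge m-2k$, such that each has total size at least $1+\delta$ and contains no item of $P_1$.*

**Proof.** Distribute all the items among $m$ full bins. The $k$ bins with the most large items together hold at least
$$\frac{k}{m}\cdot dk=\frac{k^2}{\epsilon^2m}\ge m$$
large items. Break up these $k$ bins, and give one of their large items to each of the other $m-k$ bins, which then have level at least $1+\delta$. Finally, discard the bins that contain an item of $P_1$. There are at most $|P_1|=k$ of them. ■

**OBSERVATION 2.3.** *Given such sets $B_1,\ldots,B_r$, there is a deal that fills $r$ bins.*

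**Proof.** Start with all items in their piles. For $j=1,\ldots,r$, fill bin $j$ as follows.

(a) For each $i=2,\ldots,d$, take $|B_j\cap P_i|$ items from the top of $P_{i-1}$.

(b) While the level is below 1, take the top item of $P_{d+1}$.

No pile runs short in (a), since the sets $B_j$ are disjoint and $|P_{i-1}|=|P_i|$. Let $\sigma_j$ be the total size of the small items in $B_j$. Because $B_j$ avoids $P_1$, phase (a) supplies, for every large item of $B_j$, an item at least as large. The level of bin $j$ after (a) is therefore at least
$$s(B_j)-\sigma_j\ \ge\ 1+\delta-\sigma_j. \tag{2.1}$$

We show by induction on $j$ that (b) fills bin $j$ using small items of total size at most $\sigma_j$. If this holds for the earlier bins, then the small items still available have total size at least
$$s(P_{d+1})-(\sigma_1+\cdots+\sigma_{j-1})\ge\sigma_j.$$
By (2.1), this is enough to fill bin $j$. If (b) takes no item, there is nothing more to prove. Otherwise its last item has size at most $\delta$ and is added at a level below 1. The final level is then below $1+\delta$, so by (2.1) the items taken in (b) have total size less than $\sigma_j$. ■

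Since Step 2 finds a best deal, the two observations give
$$A_\epsilon(L)\ \ge\ m-2\lceil\epsilon m\rceil\ \ge\ (1-2\epsilon)m-2,$$
which proves Theorem 2.1. In particular $R^{A_\epsilon}_\infty\ge1-2\epsilon$. Given $\eta>0$, taking $1/\epsilon$ to be an integer greater than $2/\eta$ proves Theorem 1.1. ■

For comparison, the guarantee proved in [3] with the same number $1/\epsilon^2$ of groups of large items is $(1-5\epsilon)OPT(L)-4$. Both algorithms have running times bounded by polynomials of degree $O(1/\epsilon^2)$. Neither is fully polynomial, as the scheme of [7] is, and we do not know whether the present method can achieve that without linear programming.
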